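\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{float,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Gradient-Free Policy Search\\
with Variable Gaussian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Ghadimi, Perkins and Powell tune parametric cost
function approximations with a gradient-free method whose smoothing parameter
changes at every iteration. Their main theorem bounds the expected squared
gradient of the smoothed objective at the output. We give a self-contained
proof, about a page long, from the mean value theorem and the mean and variance
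of a chi-square variable. It shows that the weighted sum of squared gradients
equals the expected gain in the objective, up to an explicit error. The theorem
follows with a smaller constant, and the same calculation closes a gap in the
original proof. The printed statement has a sign inconsistency, and we prove
both of its consistent readings.

\section{Introduction}

Policies for multistage stochastic programs are often tuned in a simulator that
returns noisy objective values but no derivatives. A common response is to step
along a random Gaussian direction, scaled by a finite difference.
\citet{NS17} analyzed this scheme as a stochastic gradient method for a smoothed
objective, and \citet{GL13} combined it with a randomly selected output iterate
for nonconvex stochastic problems. \citet{GPP20} let the smoothing parameter
vary and assume only that the sampled objectives are Lipschitz. Their main
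theorem (Theorem~4.1 there) is the subject of this paper.

Their proof imports four facts from \citet{NS17}: a gradient formula, a
Lipschitz bound for the gradient, an approximation bound, and a second moment
bound that rests on a general estimate for Gaussian moments. It then applies the
descent lemma, sums, and treats the boundary and interior terms separately.
Later analyses of related methods also combine smoothing estimates with a
descent inequality; see \citet{GP22} for averaged gradients, \citet{LZJ22} for
uniform smoothing with a fixed radius, and \citet{IWIT22} and \citet{SW23} for
smooth objectives. We know of no other proof of the theorem itself.

The original argument also leaves a step open. It treats the $k$-th gradient
estimate as unbiased for the gradient at the new iterate $\theta^k$, which is
computed from that estimate. Replacing $\theta^k$ by $\theta^{k-1}$ repairs the
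step, but the conclusion then concerns the iterate before the one that the
algorithm returns.

We contribute three things. First, we give a complete proof with fewer parts.
One algebraic identity takes the place of both the descent lemma and the missing
comparison between consecutive iterates. The moment estimate reduces to a
pointwise bound, and the boundary terms need no separate treatment once the
smoothing sequence is extended by zero. Second, the proof gives more than the
theorem: the estimate is two-sided, and its stepsize term is smaller by the
factor $(d+4)/(2\sqrt d)\ge 2$ in dimension $d$. Finally, we recover the rate in
Corollary~4.1 of \citet{GPP20} with its stated constants.

Several ingredients are borrowed. Estimating one step and telescoping is the
plan of \citet{NS17}, \citet{GL13} and \citet{GPP20}. The cost of changing the
smoothing parameter is bounded as in \citet{GPP20} and
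\citet[Lemma~3.3]{IWIT22}. The dimension-free Lipschitz constant of the smoothed
gradient is found in \citet{DBW12}; see also \citet[Section~3.2.3]{BCS26}.
Comparing squared gradient norms at consecutive iterates is familiar from the
study of stochastic gradient methods \citep{BCN18}. We prove each of these facts
where it is needed.

Section~2 describes the model and the algorithm. Section~3 proves the theorem
and the rate. Section~4 explains the sign convention with an example, and
Section~5 concludes.

\section{The Model and the Search Algorithm}

We maximize the expected profit $F(\theta)=\E_\omega[\bar F(\theta,\omega)]$ of
a policy with parameter $\theta\in\R^d$; costs are treated in Section~4. As in
\citet{GPP20}, $F$ is finite and
\begin{equation}\label{lip}
|\bar F(x,\omega)-\bar F(y,\omega)|\le L_0\|x-y\|
\qquad\text{for all } x,y\in\R^d \text{ and all } \omega .
\end{equation}

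\subsection{The smoothed objective}

Let $v$ be a standard Gaussian vector in $\R^d$. Since $\|v\|^2$ has mean $d$
and variance $2d$, we have $\E\|v\|\le\sqrt d$ and $\E\|v\|^4=d^2+2d$. For
$\eta\ge0$ put
\[
F_\eta(\theta)=\E_v[F(\theta+\eta v)],
\]
so that $F_0=F$. Each $F_\eta$ is an average of $L_0$-Lipschitz functions and is
therefore $L_0$-Lipschitz.

\begin{lemma}\label{lem}
For $\eta>0$, the function $F_\eta$ is differentiable, and
$\nabla F_\eta(\theta)=\eta^{-1}\E_v[F(\theta+\eta v)v]$ is Lipschitz in
$\theta$ with constant $L_0/\eta$.
\end{lemma}

\begin{proof}
Write $F_\eta(\theta)=(2\pi\eta^2)^{-d/2}\int F(w)\,
e^{-\|w-\theta\|^2/(2\eta^2)}\,dw$. As $F$ grows at most linearly, we may
differentiate under the integral. This brings down the factor
$(w-\theta)/\eta^2=v/\eta$ and gives the formula. Hence, for every unit vector
$u$,
\[
\ip{\nabla F_\eta(x)-\nabla F_\eta(y)}{u}
\le \frac{L_0\|x-y\|}{\eta}\,\E|\ip{v}{u}|
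\le \frac{L_0\|x-y\|}{\eta}. \qedhere
\]
\end{proof}

\subsection{The gradient-free method}

\begin{algorithm}[H]
\caption{The SGF-CFA method of \citet{GPP20}, for maximization}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $\theta^0\in\R^d$, $N\ge1$, and positive numbers $\alpha_k,\eta_k$
for $1\le k\le N$.
\FOR{$k=1,\dots,N$}
\STATE Draw a sample path $\omega^k$ and a standard Gaussian vector $v_k$,
independently of each other and of the past, and set
\[
G_k=\frac{\bar F(\theta^{k-1}+\eta_kv_k,\omega^k)
-\bar F(\theta^{k-1},\omega^k)}{\eta_k}\,v_k,
\qquad \theta^k=\theta^{k-1}+\alpha_kG_k .
\]
\ENDFOR
\STATE Draw $R$ independently with
$\mathbb P(R=k)=\alpha_k/\sum_{j=1}^N\alpha_j$, and return $\theta^R$.
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem} with $\E v_k=0$, and assumption \eqref{lip}, give respectively
\begin{equation}\label{est}
\E[G_k\mid\theta^{k-1}]=\nabla F_{\eta_k}(\theta^{k-1}),
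\qquad \|G_k\|\le L_0\|v_k\|^2 .
\end{equation}
The second relation also shows that all expectations below are finite.

\section{Convergence of the Gradient-Free Method}

\subsection{The main theorem}

Step $k$ should raise $F_{\eta_k}$ by about
$\alpha_k\|\nabla F_{\eta_k}\|^2$ on average, and these increases should add up
to the total gain in $F$. Part a) below makes this precise. Part b) is the bound
of \citet[Theorem~4.1]{GPP20}.

\begin{theorem}\label{thm}
Assume \eqref{lip}, run Algorithm~\ref{alg}, and put
\[
V=\eta_1+\eta_N+\sum_{k=1}^{N-1}|\eta_k-\eta_{k+1}|,
\qquad S=\sum_{k=1}^N\frac{\alpha_k^2}{\eta_k}.
\]
\begin{itemize}
\item[a)] The iterates satisfy
\begin{equation}\label{two}
\Big|\E F(\theta^N)-F(\theta^0)
-\sum_{k=1}^N\alpha_k\E\|\nabla F_{\eta_k}(\theta^k)\|^2\Big|
\le L_0\sqrt d\,V+L_0^3\,d(d+4)\,S .
\end{equation}
\item[b)] If $F\le F^*$ on $\R^d$, then
\begin{equation}\label{main}
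\E\|\nabla F_{\eta_R}(\theta^R)\|^2\le
\frac{F^*-F(\theta^0)+L_0\sqrt d\,\big(V+\tfrac12L_0^2(d+4)^2S\big)}
{\sum_{k=1}^N\alpha_k}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Fix $k$, and let $a$ and $b$ be the gradients of $F_{\eta_k}$ at $\theta^{k-1}$
and $\theta^k$. By the mean value theorem,
\[
D_k:=F_{\eta_k}(\theta^k)-F_{\eta_k}(\theta^{k-1})=\alpha_k\ip{c}{G_k},
\]
where $c$ is the gradient at a point of the segment between them. Therefore
\begin{equation}\label{id}
\frac{D_k}{\alpha_k}-\|b\|^2-\ip{a}{G_k-a}=\ip{c-a}{G_k}+\ip{a-b}{a+b}.
\end{equation}
By Lemma~\ref{lem}, both $\|c-a\|$ and $\|a-b\|$ are at most
$L_0\alpha_k\|G_k\|/\eta_k$. Also $\|a+b\|\le2L_0$, because $F_{\eta_k}$ is
$L_0$-Lipschitz. Thus \eqref{id} is at most
\[
\frac{L_0\alpha_k}{\eta_k}\|G_k\|\big(\|G_k\|+2L_0\big)
\le\frac{L_0^3\alpha_k}{\eta_k}\big(\|v_k\|^4+2\|v_k\|^2\big)
\]
in absolute value. On its left side, $\ip{a}{G_k-a}$ has mean zero by
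\eqref{est}, since $a$ is a function of $\theta^{k-1}$. Taking the expectation
of that side and multiplying by $\alpha_k$ gives
\begin{equation}\label{step}
\big|\E D_k-\alpha_k\E\|\nabla F_{\eta_k}(\theta^k)\|^2\big|
\le L_0^3\,d(d+4)\,\frac{\alpha_k^2}{\eta_k}.
\end{equation}

Now set $\eta_0=\eta_{N+1}=0$, so that $V=\sum_{k=0}^N|\eta_{k+1}-\eta_k|$ and
\[
F(\theta^N)-F(\theta^0)-\sum_{k=1}^ND_k
=\sum_{k=0}^N\big[F_{\eta_{k+1}}(\theta^k)-F_{\eta_k}(\theta^k)\big].
\]
The $k$-th bracket equals
$\E_v[F(\theta^k+\eta_{k+1}v)-F(\theta^k+\eta_kv)]$, so the right side is at
most $L_0V\,\E\|v\|\le L_0\sqrt d\,V$ in absolute value. Taking expectations and
using \eqref{step} proves a).

For b), use $\E F(\theta^N)\le F^*$ and $2\sqrt d\le d+4$ in \eqref{two}, and
divide by $\sum_k\alpha_k$. By the choice of $R$, the weighted average of
squared gradients is the left side of \eqref{main}.
\end{proof}

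\subsection{The rate of convergence}

Corollary~4.1 of \citet{GPP20} is derived there from
$\sum_{k\le N}k^{-1/2}\ge2\sqrt N$, whereas this sum lies between $2\sqrt N-2$
and $2\sqrt N$. The smaller constant in \eqref{two} absorbs the difference, so
their bound holds unchanged.

\begin{corollary}
Assume \eqref{lip} with $L_0>0$, and let $F\le F^*$ and $0<\beta<\frac12$. For
$\alpha_k=k^{-1/2}$ and $\eta_k=L_0(d+4)k^{-\beta}$, Algorithm~\ref{alg}
satisfies
\[
\E\|\nabla F_{\eta_R}(\theta^R)\|^2\le\frac1{2\sqrt N}
\left[F^*-F(\theta^0)+L_0^2\sqrt d\,(d+4)
\Big(2+\frac{(N+1)^\beta}{\beta}\Big)\right].
\]
\end{corollary}

\begin{proof}
Call the left side $Q$, and note that $Q\le L_0^2$. Here $V=2L_0(d+4)$, and
comparison with integrals gives $\sum_k\alpha_k\ge2\sqrt N-2$ and
$L_0(d+4)S\le N^\beta/\beta$. By \eqref{two},
\[
2\sqrt N\,Q\le Q\sum_{k=1}^N\alpha_k+2L_0^2
\le F^*-F(\theta^0)+2L_0^2\sqrt d\,(d+4)
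+L_0^2\Big(\frac{dN^\beta}{\beta}+2\Big).
\]
The claim follows from $2\le N^\beta/\beta$ and $d+1\le\sqrt d\,(d+4)$.
\end{proof}

\section{The Sign Convention}

\citet{GPP20} print the update as $\theta^k=\theta^{k-1}-\alpha_kG_k$, but their
theorem assumes $F\le F^*$ and their proof uses the plus sign. There are two
consistent readings. The first is ascent with $F$ bounded above, which is
Theorem~\ref{thm}. The second is descent with $F\ge F_*$. Applying
Theorem~\ref{thm} to $-\bar F$ proves \eqref{main} in this case, with
$F(\theta^0)-F_*$ in place of $F^*-F(\theta^0)$.

The mixed reading, descent with $F$ bounded above, is false. Take $d=1$,
$\bar F(\theta,\omega)=\min\{\theta,0\}$, $L_0=1$, $F^*=0$ and $\theta^0=0$,
with $\eta_k=1$ and $\alpha_k=N^{-1/2}$ for $k\le N$. Since $\bar F$ is
nondecreasing, $G_k\ge0$, and so all descent iterates satisfy $\theta^k\le0$.
For $\theta\le0$ we have $F_1'(\theta)=\mathbb P(\theta+v<0)\ge\frac12$. The
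left side of \eqref{main} is therefore at least $\frac14$, while the right side
is $29/(2\sqrt N)$, which is smaller for $N>58^2$.

\section{Conclusion}

The convergence theorem for SGF-CFA follows from identity \eqref{id} and one
telescoping sum. The argument applies to the iterate that the method returns,
for arbitrary positive stepsizes and smoothing parameters. Because \eqref{two}
is two-sided, it also identifies the leading term of the weighted sum of squared
gradients as the expected gain $\E F(\theta^N)-F(\theta^0)$.

\end{document}
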